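# Learning Top-Down Tree Transducers from Arbitrary Examples

Claude

*Autonomous unpublished manuscript*

#### Abstract

We classify the regular schemas on which deterministic top-down tree transducers (DTOPs) can be learned efficiently without characteristic samples or translation queries. Call a schema *sparse* if its trees have altogether only polynomially many paths of each length.

On every fixed sparse schema, we give a polynomial-time online learner whose number of mistakes is polynomial in the size of the smallest target DTOP and independent of the sizes of the documents. Its hypotheses are small recursive programs. On every other regular schema, even PAC learning in polynomial time would break RSA.

For nonrecursive DTDs, encoded with list constructors, we also compute a DTOP that fits a given sample whenever one exists. With its rules stored as DAGs, its size is polynomial in the optimum. The degrees of these polynomials depend on the schema. For online learning this is unavoidable if local pseudorandom generators of every polynomial stretch exist.

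## 1 Introduction

Converting XML documents between schemas usually requires an XSLT program. Many users cannot write one, but can say what the output should be for the documents they have. One would like to infer the program from such input-output pairs.

Boiret, Lemay and Niehren [4], extending [11], give such an algorithm for DTOPs, a model of XSLT that can copy, delete and reorder subtrees. They fix a top-down schema and identify the target from any sample containing a *characteristic sample*. Whether a sample is characteristic depends on the unknown target. The user cannot check it, and a large collection of real documents may never have the property. In that case their theorem promises nothing about the next document.

We ask on which schemas this requirement can be dropped. The examples may then come from any distribution, or from an adversary. The answer depends only on the growth of the set of paths of the schema.

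1. On every sparse regular schema, DTOPs can be learned online in polynomial time with $n^{O(1)}$ mistakes. Here $n$ is the size of the smallest DTOP for the target, rather than that of its normal form. PAC learning follows, with a number of examples independent of the document sizes (Theorem 9).
2. On list schemas, which include encoded nonrecursive DTDs, the smallest DTOP consistent with a sample can be approximated within a polynomial, by a DTOP whose rules are DAGs (Theorem 12).
3. On every regular schema that is not sparse, PAC learning DTOPs is at least as hard as PAC learning finite automata, and hence as inverting RSA (Theorem 13).

The positive results restrict neither copying, deletion nor reordering. Outputs may be exponentially larger than inputs, and may be given as DAGs.

#### Related Work

The algorithms of [4, 11] rest on the earliest normal form of Engelfriet, Maneth and Seidl [7]. Their extension to regular schemas [5] also uses characteristic samples. Mayer, Hamza and Kunčak [13] learn a class of tree-to-string functions from inputs chosen by the learner.

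For word automata, learning from arbitrary examples is hard in several senses [2, 10, 14]. The closest positive result is due to Ibarra and Jiang [9], who learn $k$-bounded regular languages from counterexamples alone. An automaton has one run and returns one bit. A DTOP may run exponentially many copies along the same path, and the examples do not show which input node produced which output node. Moreover, a sparse schema typically contains exponentially many trees of each size.

We borrow from Trakhtenbrot and Barzdin [16] the idea of merging a node into an earlier one on which more is known. Most of our work goes into recovering enough information for such merges from an arbitrary sample. Our lower bounds use the theorem of Kearns and Valiant [10] and, following Daniely and Vardi [6], Goldreich's generator [8].

#### Outline

Section 2 illustrates the method and Section 3 fixes definitions. Section 4 describes how a DTOP runs along a cycle of the schema. Section 5 gives the online learner, and Section 6 the construction of small consistent DTOPs. Section 7 proves the lower bounds.

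## 2 Illustration of Ideas

Consider a transducer that turns a list into a table with alternating row styles, using a state $r$ for the items:

$$
\begin{array}{ll}
q_0(\mathrm{cons}(x_1,x_2))\to \mathrm{odd}(r\langle x_1\rangle,q_1\langle x_2\rangle) & q_0(\#)\to\#\\
q_1(\mathrm{cons}(x_1,x_2))\to \mathrm{even}(r\langle x_1\rangle,q_0\langle x_2\rangle) & q_1(\#)\to\#
\end{array}
$$

Suppose that all available lists have about a thousand items. No sample of them is characteristic, since the outputs share a prefix that the target does not always produce. Learning each list position separately would take a number of examples that grows with the lists.

Now guess that two steps down the input and two steps down the output lead back to the same state. Under this guess, one example yields five hundred, obtained by repeatedly removing two items and two rows. The new inputs are closed under removing two more items. What the transducer does at two different even depths can therefore be compared on the *same* inputs.

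With copying, different output branches may have different periods, whose least common multiple need not be polynomial. We therefore guess separately at each output node, and share nodes with equal outputs. We cannot verify the guesses. Instead, each guess gets its own learner and a budget of mistakes that a correct guess never exceeds. We descend below an output node only when all its guesses have failed, and show that this happens at polynomially many nodes.

## 3 Preliminaries

### 3.1 Trees and Transducers

We use the notation of [4]. Input and output trees are over ranked alphabets $F$ and $G$. A *path* is a word of edges $fi$, where $fi$ leads from a node labeled $f$ to its $i$-th child. We write $s\models u$ if $s$ has the path $u$, and $u^{-1}s$ for the subtree there. Nodes are identified with their paths.

A DTOP $M$ has an axiom, which is a tree over $G$ and calls $q\langle x_0\rangle$. For each state $q$ and each $f\in F$ of rank $k$, it has at most one right-hand side $rhs(q,f)$, a tree over $G$ and calls $q'\langle x_i\rangle$ with $1\le i\le k$. The tree $[\![q]\!](f(s_1,\dots,s_k))$ is $rhs(q,f)$ with each $q'\langle x_i\rangle$ replaced by $[\![q']\!](s_i)$. The axiom is evaluated likewise on the whole input. The *size* of $M$ is the total number of nodes in its axiom and right-hand sides.

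If the run computing $\tau(s)$ calls $q$ on the input node $u$ at the output node $v$, then (see [4, Proposition 19])

$$v^{-1}\tau(s)=[\![q]\!](u^{-1}s).\tag{1}$$

An *$n$-target* is a partial function $[\![q]\!]$, where $q$ is a state of a DTOP with at most $n$ states and at most $n$ nodes in all its right-hand sides together. Substituting right-hand sides into the axiom gives the rules of a new initial state. So a DTOP of size $n$ defines an $O(|F|n^2)$-target, and it suffices to learn $n$-targets.

### 3.2 Schemas

**Definition 1.** A *schema* is a regular tree language $D$. It is *sparse* if the number of paths of length $\ell$ that occur in trees of $D$ is bounded by a polynomial in $\ell$.

Apply the subset construction to a trimmed top-down automaton for $D$. This gives a deterministic top-down automaton $A$ that accepts a superset of $D$. Its *graph* has an edge labeled $fi$ from $\sigma$ to $\sigma_i$ for each transition $\sigma\xrightarrow{f}(\sigma_1,\dots,\sigma_k)$. The walks from the initial state spell exactly the paths of $D$.

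The *height* $h(\sigma)$ is the largest number of strongly connected components on a walk from $\sigma$. We write $h$ for the height of the initial state. We fix $\kappa\ge2$ bounding the number of states of $A$, the size of $F$ and the ranks in $F$.

The following is the usual growth dichotomy for regular word languages [15].

**Lemma 2.** *$D$ is sparse if and only if every state of $A$ has at most one outgoing edge inside its component. If $D$ is not sparse, there are words $u_0,z_0,z_1$ such that all of $u_0\{z_0,z_1\}^*$ are paths of $D$, and $z_0,z_1$ have the same length and different first edges.*

*Proof.* Two such edges at one state extend to closed walks $z,z'$. Take $z_0=zz'$ and $z_1=z'z$, and let $u_0$ lead to that state. This gives exponentially many paths. If no state has two such edges, a walk is determined by its edges between components and by its number of steps in each of at most $h$ components. ∎

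**Definition 3.** $D$ is a *list schema* if every state $\sigma$ on a cycle has exactly two transitions, $\sigma\xrightarrow{\mathrm{cons}}(\sigma',\sigma)$ and $\sigma\xrightarrow{\#}()$, with $\sigma'$ in another component. The symbols cons and $\#$ may depend on $\sigma$.

**Example 4.** Encode documents along their DTD in the manner of [4]. Each subexpression of a content model gets a node, and a starred subexpression becomes a list. A nonrecursive DTD then gives a list schema, which is sparse. So does any DTD restricted to documents of bounded depth, by indexing states with the depth. In contrast, the DTD `section → (title, section*)` is not sparse, since both edges of its cons lie in one component.

### 3.3 Learning Model

The target $\tau$ is computed by a DTOP defined on all of $D$. An *example* is a pair $(s,\tau(s))$ with $s\in D$, where the output may be given as a DAG.

An *online learner* [12] holds a hypothesis $H$, which is a partial function on trees. An example $(s,t)$ is a *counterexample* if $H(s)$ is undefined or differs from $t$. The learner then makes a *mistake* and updates $H$. A mistake bound must hold for every sequence of examples. Equivalently, it bounds the number of counterexamples in exact learning from equivalence queries alone [1].

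A *PAC learner* receives independent examples from an unknown distribution on $D$. With probability at least $1-\delta$, it must return a polynomial-time evaluable hypothesis that is wrong with probability at most $\epsilon$.

## 4 Spines and Unfoldings

In Sections 4 to 6 the schema is sparse. Fix a state $\sigma$ of $A$, and consider only input trees accepted from $\sigma$.

If $\sigma$ lies on a cycle, let $d$ be its length, and let $c_\ell$ be the walk of $\ell$ edges from $\sigma$ along it. We call $c_\ell$ the *spine node of level $\ell$*. Put

$$len(s)=\max\{\ell\mid s\models c_\ell\},\qquad s{\downarrow}\ell=c_\ell^{-1}s .$$

If $d$ divides $p$, then $c_{p+\ell}=c_pc_\ell$, and $s{\downarrow}p$ is again accepted from $\sigma$. If $\sigma$ lies on no cycle, put $d=1$, $c_0=\varepsilon$ and $len(s)=0$.

**Definition 5.** A number $\Lambda\ge1$ divides the inputs into *classes*.

- The *long* class contains the trees with $len(s)\ge\Lambda$. Its *frame* is $c_0,\dots,c_{\Lambda-1}$.
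- For $\ell<\Lambda$ and $f\in F$, a *short* class contains the trees with $len(s)=\ell$ and label $f$ at $c_\ell$. Its frame is $c_0,\dots,c_\ell$.

An *exit* of a class is a child of a frame node that is not a spine node.

All trees of a class have the same labels on its frame. By Lemma 2, the state of $A$ at an exit has smaller height than $\sigma$.

Let $\tau$ be an $n$-target defined on some tree of a class. Run it on the frame, leaving calls outside the frame unevaluated. The resulting tree $U$ is the *unfolding* of the class. It has three kinds of nodes:

- *produced nodes*, which carry output symbols;
- *exit calls*;
- *spine calls* on $c_\Lambda$, in the long class only.

A produced node or exit call has an *origin* $(\mu,\ell)$: it is the node $\mu$ of a right-hand side applied at level $\ell$. For $s$ in the class, $\tau(s)$ is obtained by evaluating the calls of $U$. Nodes with the same origin have equal subtrees in $\tau(s)$.

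**Definition 6.** Let $p$ be a multiple of $d$. A node $w$ of the unfolding of the long class is *$p$-repeating* if there are a factorization $w=vy$, multiples $a<b\le np$ of $p$, and a state $q$, such that the run calls $q$ on $c_a$ at $v$ and on $c_b$ at $w$. The path $y$ may be empty.

**Lemma 7.** *If $\Lambda\ge np$, every spine call is at or below a $p$-repeating node. Let $w$ be $p$-repeating as in Definition 6, and put $p'=b-a$. For all $s\in dom(\tau)$ and $j\ge0$,*

$$(wy^j)^{-1}\tau(s)=[\![q]\!](s{\downarrow}(b+jp'))\quad\text{if } b+jp'\le len(s),\tag{2}$$

$$w^{-1}\tau(s)=v^{-1}\tau(s{\downarrow}p')\quad\text{if } b\le len(s)\text{ and } s{\downarrow}p'\in dom(\tau).\tag{3}$$

*Proof.* A spine call descends from calls of levels $0,p,\dots,np$, two of which have the same state.

Calls of one level are at incomparable output nodes, so the call at $w$ descends from the call at $v$. Since $d$ divides $a$, the state $q$ reading $c_{p'}$ calls itself at the output path $y$. Hence $q$ is called on $c_{b+jp'}$ at $wy^j$, and (1) gives (2). By (1), both sides of (3) equal $[\![q]\!](s{\downarrow}b)$. ∎

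## 5 Learning from Counterexamples

Assume for now that $n$ is known, and put $m=n\kappa$.

### 5.1 Hypotheses

We define two kinds of learners at a state $\sigma$. Each has a period $p$, uses the classes for $\Lambda=np$, and has a *budget*.

- $Free(\sigma)$ has period $p=d$ and budget $m^{26h(\sigma)}$. It receives counterexamples.
- $Periodic(\sigma,p)$, for $p\in\{d,2d,\dots,nd\}$, has budget $m^{26h(\sigma)-13}$. It receives *chains*. A chain consists of pairs $(s{\downarrow}jp,\ t_j)$ for all $j$ with $0\le jp\le len(s)$, where the pair for $j=0$ is a counterexample.

For each class, a learner keeps a *sketch*. This is a finite tree whose nodes are either *labeled* by output symbols or are *open* leaves. Initially it is a single open node. Each open node $w$ has a list of *guesses*, in any fixed order. When $w$ is created, it receives all of the following.

- **copy$(v)$**, for each labeled node $v$ of the sketch. This is a pointer to $v$.
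- **exit$(u)$**, for each exit $u$ of the class. It owns a new learner $Free(\sigma')$, where $\sigma'$ is the state at $u$. Its value on $s$ is that learner's hypothesis on $u^{-1}s$.
- **back$(v,j)$**, only in the long class of a *Periodic* learner, for each prefix $v$ of $w$ and $1\le j\le n$. Its value on $s$ is $v^{-1}H(s{\downarrow}jp)$, where $H$ is the learner's own hypothesis.
- **loop$(y,b,p')$**, only in the long class of a *Free* learner, for each suffix $y$ of $w$ and all $b,p'\in\{d,2d,\dots,nd\}$. It owns a new learner $Periodic(\sigma,p')$. Its value on $s$ is that learner's hypothesis on $s{\downarrow}b$.

To compute $H(s)$, take the sketch of the class of $s$, and replace each open node by the pointer or value of its first guess. The result is undefined if a list is empty, a value is undefined, or the pointers create a cycle. The recursion is well founded, since back guesses use smaller inputs.

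### 5.2 Learning Algorithm

A pair $(s,t)$ *refutes* copy$(v)$ at $w$ if $v^{-1}t\ne w^{-1}t$. It refutes any other guess at $w$ if the value of that guess on $s$ is undefined or differs from $w^{-1}t$.

A *Periodic* learner first selects the counterexample of its chain with the largest $j$. Both learners then treat their counterexample $(s,t)$ in the sketch of the class of $s$.

1. If a labeled node disagrees with $t$, abort.
2. Otherwise, if some open node $w$ has an empty list, label one such node by the symbol of $t$ at $w$. Append copy$(w)$ to the lists of the other open nodes, and create the children of $w$ as open nodes.
3. Otherwise, choose an open node $w$ whose first guess is refuted, and *charge* that guess:
   - A copy or back guess is removed.
   - The guess exit$(u)$ passes $(u^{-1}s,\ w^{-1}t)$ to its learner.
   - The guess loop$(y,b,p')$ passes to its learner the chain of all pairs $(s{\downarrow}(b+jp'),\ (wy^j)^{-1}t)$ with $b+jp'\le len(s)$.

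   An exit or loop guess is removed if its learner has already used up its budget of updates, if that learner aborts, or if a required path is missing from $t$.

Step 3 always finds a node. Otherwise every value is the correct subtree of $t$, and every pointer joins an open node to a labeled node with the same subtree of $t$. Induction on the size of these subtrees then gives $H(s)=t$.

### 5.3 Number of Mistakes

**Proposition 8.** *If all pairs received by a learner belong to one $n$-target $\tau$, then it never aborts, and its number of updates is at most its budget.*

*Proof.* We use induction on $h(\sigma)$, treating *Periodic* before *Free*. Fix a class in which a counterexample is treated, and let $U$ be its unfolding. We prove the following invariant.

> The labeled nodes of the sketch are produced nodes of $U$, with the same labels. Their origins are pairwise distinct, and none of them is $p$-repeating.

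Under the invariant, step 1 does not abort, and every open node $w$ is a node of $U$. In each of the following cases, the list of $w$ contains a guess that is never removed.

*$w$ is an exit call of $q$ on $u$.* By (1), the learner of exit$(u)$ receives only counterexamples from $[\![q]\!]$. By induction, it neither aborts nor needs more than its budget.

*$w$ has the same origin as a labeled node $v$.* Then copy$(v)$ is never refuted.

*$w$ is $p$-repeating and the learner is Periodic.* Take $v,a,b$ from Definition 6. Let $(s,t)$ be a selected counterexample in the long class. The tree $s{\downarrow}(b-a)$ occurs later in the same chain, so $\tau$ is defined and $H$ is correct on it. By (3), back$(v,(b-a)/p)$ is not refuted.

*$w$ is $p$-repeating and the learner is Free.* By (2), the learner of loop$(y,b,b-a)$ receives only chains from $[\![q]\!]$. The claim for *Periodic* applies to it.

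A spine call falls under one of the last two cases. Indeed, by Lemma 7 it is at or below a repeating node, and its proper ancestors are labeled, hence not repeating. So step 2 can label only a produced node that is not repeating and has a new origin. This proves the invariant.

We now count, using $\Lambda\le n^2\kappa$. There are at most $\Lambda\kappa+1\le m^3$ classes. Labeled nodes have distinct origins, so those of one level have at most $n$ children altogether. A sketch therefore has at most $n\Lambda+1\le m^3$ nodes.

A node receives at most $m^3$ copy guesses, $m^2$ exit guesses, and $n^2m^3$ back or loop guesses. This is fewer than $m^6$ in total.

Let $B\ge1$ bound the budgets of the learners owned by these guesses. Each update labels a node or charges a guess, and a guess is charged at most $B+1$ times. Thus there are at most $m^{12}(B+1)\le m^{13}B$ updates. We may take $B=m^{26(h(\sigma)-1)}$ for *Periodic* and $B=m^{26h(\sigma)-13}$ for *Free*, which gives the two budgets. ∎

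**Theorem 9.** *On a sparse schema, DTOPs of size $n$ can be learned online with $(n\kappa)^{O(h)}$ mistakes, without knowing $n$. Each prediction and update takes time polynomial in $(n\kappa)^h$ and the size of the current example. They can also be PAC learned from $(n\kappa)^{O(h)}\,\epsilon^{-1}\log(2/\delta)$ examples, in polynomial time for a fixed schema.*

*Proof.* Run *Free* at the initial state of $A$, and apply Proposition 8.

Create a sketch or an owned learner only at its first update, since until then it predicts nothing. One mistake causes at most $2h$ nested updates. Each of them labels at most one node, by a symbol of rank at most $n$. The whole structure, including the learners of wrong guesses, therefore has size $m^{O(h)}$.

To evaluate it, compute each learner's value at most once per input node, and store all values in one shared DAG. Selecting and comparing subtrees of DAGs takes polynomial time, so refutations and chains are computed in polynomial time too.

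If $n$ is unknown, double an estimate and restart whenever the learner aborts or exceeds its budget.

For PAC learning we use the standard conversion [1]. Return the $i$-th hypothesis if it survives $\lceil\epsilon^{-1}\ln(2i^2/\delta)\rceil$ fresh examples. A hypothesis with error above $\epsilon$ does so with probability at most $\delta/(2i^2)$, and these probabilities sum to less than $\delta$. ∎

## 6 Small Consistent Transducers

The hypotheses above inspect a frame before producing output, so they need not be DTOPs. On list schemas we can construct a DTOP, because the output produced at the end of a list is a constant of size at most $n$.

We define a procedure $fit(\sigma,S)$ on finite sets $S$ of pairs of trees. It either fails or returns a DTOP with an initial state. It also fails whenever it would output a symbol of rank above $n$.

### 6.1 The Construction

Suppose first that $\sigma$ lies on no cycle. For each root symbol $f$ of an input, we build a right-hand side top-down from the pairs $(f(s_1,\dots,s_k),t)$ in $S$. At an output node $w$, try $fit$ on the pairs $(s_i,w^{-1}t)$, for each $i$. If one attempt succeeds, call the returned DTOP on $x_i$. Otherwise output the common root symbol of the trees $w^{-1}t$, and continue with the children. Fail if there is no common symbol, or if the right-hand side exceeds $n$ nodes.

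Now let $\sigma$ be a list state with item state $\sigma'$, so that $d=1$. We call $w$ *fixed at length $e$* if the pairs of $S$ with $len(s)=e$ all have the same subtree $w^{-1}t$, of size at most $n$. This holds vacuously if there is no such pair.

A *task* $(\ell,w)$ asks for a right-hand side $R(\ell,w)$ for cons that is correct on

$$S_{\ell,w}=\{(s{\downarrow}\ell,\ w^{-1}t)\mid (s,t)\in S,\ len(s)>\ell\}.$$

Fail unless $\varepsilon$ is fixed at length $0$. The initial state outputs the corresponding tree on $\#$, and has the right-hand side $R(0,\varepsilon)$ on cons. Treat tasks in order of increasing $\ell$, starting with $(0,\varepsilon)$, by the first applicable step below. Tasks treated by step 4 or 5 are called *developed*.

1. **Share.** If $S_{\ell,w}$ is empty, use any constant. If $S_{\ell,w}\subseteq S_{\ell',w'}$ for a developed task $(\ell',w')$, use a pointer to $R(\ell',w')$.
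2. **Exit.** Look for $k$ with $\ell\le k<n(2n^3+1)$ such that $w$ is fixed at lengths $\ell+1,\dots,k$, and $fit(\sigma',\cdot)$ succeeds on the pairs (first item of $s{\downarrow}k$, $w^{-1}t$) with $len(s)>k$. Walk to level $k$, and call the returned DTOP on the item there.
3. **Loop.** Look for $b$ with $\ell<b\le n$, a period $1\le p\le n$, and a suffix $y$ of $w$, such that $w$ is fixed at lengths $\ell+1,\dots,b-1$, and $fit^-(\sigma,\cdot)$ succeeds on the pairs $(s{\downarrow}(b+jp),\ (wy^j)^{-1}t)$ with $j\ge 0$ and $b+jp\le len(s)$. All these subtrees must exist. Walk to level $b$, and call the returned DTOP there.
4. **Output.** If all outputs in $S_{\ell,w}$ have the same root symbol $g$, of rank $r$, use $g(R(\ell,wg1),\dots,R(\ell,wgr))$, creating these tasks.
5. **Advance.** If $w$ is fixed at length $\ell+1$, call a new state on $x_2$. It outputs the fixed tree on $\#$, and has the right-hand side $R(\ell+1,w)$ on cons, which creates that task.

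Here $fit^-$ is the same procedure without step 3. A *walk* uses one new state for each level above $\ell$ that it reads, and outputs the fixed tree if it meets $\#$. The procedure fails if no step applies, or if more than $2n^3$ tasks are developed.

### 6.2 Correctness

**Lemma 10.** *A DTOP returned by $fit$ or $fit^-$ is consistent with $S$, and has size $m^{O(h)}$ when its rules are stored as DAGs.*

*Proof.* We use induction on the nesting of calls. Consistency is immediate if $\sigma$ lies on no cycle.

For lists, consider the least size of an output in the sample of a task. It decreases strictly from a task to its children in step 4, and does not increase along a pointer of step 1. The right-hand sides are therefore acyclic.

Each $R(\ell,w)$ is correct on each pair of $S_{\ell,w}$, by induction on the size of the input and then of the output. A pointer passes the pair to a developed task. Step 4 reduces the output, and step 5 reduces the input. Steps 2 and 3 use fixed trees and DTOPs that are consistent by induction.

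An invocation adds $m^{O(1)}$ nodes and makes $m^{O(1)}$ recursive calls, nested at most $2h$ deep. This gives the size bound. ∎

**Proposition 11.** *Let $S$ be contained in an $n$-target $\tau$. Then $fit$ succeeds on $S$. So does $fit^-$, provided that for some $1\le p\le n$ the inputs of $S$ are closed under $s\mapsto s{\downarrow}p$ wherever this is defined.*

*Proof.* We use induction on the height, treating $fit^-$ before $fit$. If $\sigma$ lies on no cycle, the construction stays within the true right-hand side, since a recursive attempt succeeds at each of its calls.

For a list state, let $\Lambda$ be the largest length in $S$. We may assume $\Lambda\ge1$. Let $U$ be the unfolding of the long class for $\Lambda$. For a produced node or exit call $w$, let $lev(w)$ be the level of its origin. At or below a spine call, put $lev(w)=\infty$.

Consider a task $(\ell,w)$, and a length $e$ occurring in $S$ with $\ell<e\le lev(w)$. The run calls some state $q$ on $c_e$ at a prefix $v$ of $w$. Write $w=v\pi$. By construction, $w$ is a path of every output whose input is longer than $\ell$. Hence

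$$w\text{ is fixed at length }e,\text{ with the tree }\pi^{-1}rhs(q,\#).\tag{4}$$

*Some step always applies.* We maintain that $lev(w)$ is defined and at least $\ell$ for every task with a nonempty sample.

Suppose $w$ is an exit call, and let $k=lev(w)$. The calls of levels $0,\dots,k$ leading to it are at prefixes of $w$. Two of them at the same prefix have different states, since otherwise the run would repeat there without ever reaching the exit. So $k+1\le n(|w|+1)$. As $|w|$ is at most the number of developed tasks, $k$ is in the range of step 2. That step applies by (4) and induction. In particular, no task is created below an exit call.

If $w$ is produced at level $\ell$, step 4 is applicable. In all remaining cases $lev(w)>\ell$, and step 5 is applicable by (4). Both steps preserve the invariant.

*Few tasks are developed.* For a task with a nonempty sample, let $e$ be the least length above $\ell$ in $S$. Its *type* is a node of a right-hand side together with a distance.

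- If $lev(w)<e$, the type is $(\mu,\ lev(w)-\ell)$, where $(\mu,lev(w))$ is the origin of $w$.
- Otherwise it is $(\mu,\ e-\ell)$, where $\mu$ is the node $\pi$ of $rhs(q,\#)$ in (4).

For $(s',t')\in S_{\ell,w}$, the type and $s'$ determine $t'$. In the first case, $t'$ is the value of $\mu$ when its rule is applied to $s'{\downarrow}(lev(w)-\ell)$. In the second, $t'=\pi^{-1}[\![q]\!](s'{\downarrow}(e-\ell))$. So step 1 applies whenever a developed task has the same type and at least the same inputs.

For $fit^-$, closure under ${\downarrow}p$ gives $e-\ell\le p$. It also shows that the inputs at level $\ell+p$ are among those at level $\ell$. Since tasks are treated by increasing level, developed tasks differ in their type or in $\ell\bmod p$. There are at most $n(p+1)p\le2n^3$ of them.

For $fit$, let $w$ be $1$-repeating, with $y,a,b$ as in Definition 6. The first task at $w$, if there is one, has $\ell<b$. This is because either $w=\varepsilon$ and $\ell=0$, or the parent of $w$ is produced before level $b$. Step 3 is applicable to this task with $p=b-a$, by (2), (4) and the claim for $fit^-$. So no task at or below a repeating node is developed.

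By Lemma 7, applied to the first $n$ levels, every developed task then has $lev(w)<n$ or $\Lambda<n$. Its level and its distance are thus below $n$. Developed tasks of one level have different types, so there are at most $n^3$ in all. ∎

**Theorem 12.** *On a list schema, let $S$ be a sample consistent with some DTOP of size $n$. One can compute a consistent DTOP of DAG size $(n\kappa)^{O(h)}$ in time $(n\kappa)^{O(h)}\cdot poly(\|S\|)$, where $\|S\|$ is the DAG size of $S$. For a fixed list schema and output alphabet, DTOPs are thus PAC learnable in polynomial time by such DTOPs, from $n^{O(1)}\epsilon^{-1}\log(2/\delta)$ examples.*

*Proof.* Run $fit$ with doubling estimates of $n$, and apply Lemma 10 and Proposition 11. There are $m^{O(h)}$ invocations. Each works on pairs of subtrees of the original examples, of which there are at most $\|S\|^2$. The last statement follows from Occam's razor [3], since the size bound does not depend on $S$. ∎

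## 7 Lower Bounds

Kearns and Valiant [10] proved the following. Suppose that deterministic finite automata (DFAs) on $\{0,1\}^k$ are PAC learnable, by any polynomial-time evaluable hypotheses, in time polynomial in $k$, their size, $1/\epsilon$ and $1/\delta$. Then RSA can be inverted, and Blum integers factored, in probabilistic polynomial time.

**Theorem 13.** *Let $D$ be a regular schema that is not sparse. If DTOPs on $D$ are PAC learnable in time polynomial in their size, the size of the examples, $1/\epsilon$ and $1/\delta$, then so are DFAs. This holds already for total DTOPs that do not copy.*

*Proof.* Fix a trimmed top-down automaton for $D$, and one accepted tree for each of its states. Given a path $u$ of $D$, choose a run along $u$ and complete it with these trees. This gives, in polynomial time, a tree of $D$ that has the path $u$ and whose nodes are all within a constant distance $\rho$ of that path.

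Take $u_0,z_0,z_1$ from Lemma 2. For $x\in\{0,1\}^k$, put

$$u(x)=u_0\,z_{x_1}\cdots z_{x_k}\,z_0^{\rho},$$

and let $s_x$ be the tree built for $u(x)$. If $x'\neq x$, then $u(x')$ has more than $\rho$ edges after its common prefix with $u(x)$. Hence $s_x\not\models u(x')$.

Let $\mathcal B$ be a complete DFA. There is a deterministic word automaton with $O(k|\mathcal B|)$ states that reads exactly the prefixes of the paths $u(x)$ while simulating $\mathcal B$ on $x$. We use its states as those of a DTOP.

At the end of a path $u(x)$, the DTOP outputs the constant $\mathcal B(x)\in\{0,1\}$. Elsewhere, on a symbol $f$, it outputs $f$. The $i$-th child of this output calls the $fi$-successor state on the $i$-th input child if that state exists, and is $\#$ otherwise.

This DTOP is total, does not copy, and has size $O(k|\mathcal B|)$. Its output on $s_x$ is computable from $x$ alone, except for one leaf, which is $\mathcal B(x)$. We can therefore turn examples for $\mathcal B$ into examples for the DTOP, and read a prediction for $\mathcal B$ from that leaf. The error does not increase. ∎

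Unless RSA can be inverted in probabilistic polynomial time, Theorems 9 and 13 show that three properties of a regular schema are equivalent: being sparse, admitting a polynomial online learner for DTOPs, and admitting a polynomial PAC learner for them.

We finally consider the exponent. Goldreich's generator [8] has a secret $z\in\{0,1\}^r$ and a predicate $P$ on $k$ bits. It publishes random tuples $(i_1,\dots,i_k)$ of distinct indices, together with the bits $P(z_{i_1},\dots,z_{i_k})$. We use the assumption of [6]: for every constant $e>1$ there are $k$ and $P$ such that $r^e$ of these bits cannot be distinguished from random bits, with constant advantage, in polynomial time.

**Proposition 14.** *Under this assumption, there is no constant $e$ such that every list schema admits a polynomial-time online learner with $O(n^e)$ mistakes.*

*Proof.* Take $k$ and $P$ for stretch $r^{e+1}$, and the schema of $k$-fold nested lists of a constant. Encode $(i_1,\dots,i_k)$ by a list of $i_1$ items, all empty except the last, which encodes $(i_2,\dots,i_k)$. The innermost list has $i_k$ items.

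A DTOP of size $O(r)$ copies its input while counting list positions up to $r$ and remembering the selected bits of $z$. At the end of a nonempty innermost list, it outputs the value of $P$. On an encoded tuple, exactly one output leaf depends on $z$, and it is the generator's bit.

Give the $r^{e+1}$ resulting examples to the learner, stopping it if it exceeds its time bound. On the generator's bits it makes $O(r^e)$ mistakes. On random bits, with probability tending to one, it is stopped or errs on at least a third of the examples. This distinguishes the two cases. ∎

## 8 Conclusions

Assuming that RSA is hard to invert, the growth of the paths of a regular schema decides whether DTOPs can be learned efficiently from arbitrary examples. Nonrecursive DTDs, and all DTDs at bounded depth, are on the positive side when their documents are encoded with lists.

The positive result does not extend to regular look-ahead, under the same assumption. A look-ahead automaton can run any DFA over the items of one list of bits, so [10] already applies to that sparse schema.

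Two questions remain open. We do not know whether Theorem 12 holds for all sparse schemas, where a spine may end in a large subtree. Nor do we know whether Theorem 9 extends to transducers that concatenate output lists. We have made no attempt to optimize the exponents, which would have to be reduced for practical use.
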